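# Beating One-Step Imitation with an Imperfect Oracle: Trading Memory for Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-to-go oracle with error $\epsilon$ lets one-step imitation learning reach loss $2\epsilon H$, where $H=1/(1-\gamma)$. Truncated horizon policy search aims to reduce this to about $\epsilon H/k$ at the price of solving $k$-step problems. We study the true price in samples, in the worst case over discounted MDPs with arbitrarily many states, given a uniformly accurate oracle and a finite policy class containing an optimal policy. It depends on the number $M$ of memory states of the returned policy, even though an optimal policy needs no memory.

Stationary policies face a sharp barrier. For fixed $\epsilon,\eta\le 1/4$ and a large enough constant number of actions, loss $(2+\eta)\epsilon H$ takes polynomially many samples, while loss $(2-\eta)\epsilon H$ takes $e^{\Omega(H)}$, even with a generative model. With two actions and $M\le H$, we determine the logarithm of the sample complexity of loss $\epsilon H/k$ up to a factor $H^{o(1)}$. It is $1+H/M^2$ when $\ln\ln H\ll k\ll\ln H$, and $k+H/M$ when $\ln H\ll k\le H/10$.

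## 1 Introduction

Imitation learning (IL) with a cost-to-go oracle avoids the long-range exploration that makes reinforcement learning (RL) expensive. The learner judges each action by its immediate cost and the oracle's value at the next state, as in AggreVaTe (Ross & Bagnell, 2014). However, an oracle error of $\epsilon$ can mislead the learner at every step, so the final loss can be about $2\epsilon H$.

Sun, Bagnell & Boots (2018) proposed a compromise between IL and RL. Their method, THOR, searches for a stationary policy that optimizes $k$ steps of cost followed by the oracle's value. They bound its loss by $2\epsilon\gamma^k/(1-\gamma^k)$, which is about $2\epsilon H/k$ for $k\ll H$. The hope is that a $k$-fold improvement over imitation costs only as much as RL with horizon $k$. Their analysis assumes that one stationary policy minimizes the $k$-step objective from every state, and it does not bound the number of samples.

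We ask whether any algorithm can realize this hope in large state spaces. The learner receives a finite class $\Pi$ containing an optimal policy, and an oracle that is $\epsilon$-accurate at every state. It may return a policy outside $\Pi$. The answer turns on how much memory that policy may use.

- **With no memory, one-step imitation is optimal among polynomial-sample learners, including its constant 2.** Given a large enough constant number of actions, any fixed-factor improvement requires $e^{\Omega(H)}$ samples in the worst case.
- **With a full clock, the hope is realized.** Loss about $2\epsilon H/k$ costs $A^k$ times a polynomial, where $A$ is the number of actions.
- **In between, memory can be traded for samples.** With two actions, the memory needed for $\exp(H^{o(1)})$ samples is $H^{1/2+o(1)}$ when $\ln\ln H\ll k\ll\ln H$. It is $H^{1+o(1)}$ when $\ln H\ll k=H^{o(1)}$.

These results do not contradict the conditional theorem of Sun et al. They show that no learner can deliver its conclusion in general with a stationary policy and a subexponential number of samples.

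### 1.1 Related Work and Contributions

The $2\epsilon H$ bound for greedy policies is classical (Singh & Yee, 1994). The lower bound of Sun et al. (2018) concerns that particular policy, whereas ours concerns every learner. Ng (2003) and Cheng, Kolobov & Swaminathan (2021) use a heuristic value function to lower the discount factor, and bound the resulting bias.

Scherrer & Lesner (2012) showed that periodic policies improve the error bounds of approximate dynamic programming. Forward training (Ross & Bagnell, 2010) and BlockPSDP (Li, 2026) learn a separate policy for each step or block. DeWeese & Qu (2026) redraw a deterministic policy every $k$ steps to improve the landscape of policy gradient. Our upper bounds use the same device of switching among policies. Our question is how much memory is necessary.

The closest lower bounds are those for policy learning with rich observations (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy, Li & Sekhari, 2025; Li, 2026). We borrow their method of hiding a latent state behind a random decoder. Those results do not supply an accurate oracle or vary the memory of the output.

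Two further ideas come from other fields. We check an agent's consistency by a dictatorship test (Håstad, 2001; Dinur, Mossel & Regev, 2009). We identify the policies it relies on by scores, as in interactive fingerprinting codes (Tardos, 2008; Steinke & Ullman, 2015). The matching square-root upper bound is inspired by adaptive data analysis, where $K$ samples can answer about $K^2$ adaptive queries (Dwork et al., 2015; Blanc, 2023).

Our contributions are the lower bound in Theorem 3.1, the bounded-memory upper bounds in Theorem 3.3(c,d), and the resulting characterization.

## 2 Preliminaries

An MDP has a finite state set $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, costs $c(s,a)\in[0,1]$, a transition kernel, an initial distribution, and discount $\gamma=1-1/H$ with $H\ge2$. Let $J$ denote expected discounted cost and $V^*$ the optimal cost-to-go. The *loss* of a policy is its value of $J$ minus the optimal value.

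### 2.1 The Oracle and Cost Shaping

The learner knows a finite class $\Pi$ of maps $\mathcal S\to\mathcal A$ and an oracle $\hat V:\mathcal S\to[0,H]$. An instance is *valid* if

1. some $\pi^*\in\Pi$ is optimal at every state, and
2. $|\hat V(s)-V^*(s)|\le\epsilon$ for every $s$.

Throughout, $\epsilon\in(0,1/4]$ is known. The shaped cost (Ng, Harada & Russell, 1999) is
$$c'_t=c(s_t,a_t)+\gamma\hat V(s_{t+1})-\hat V(s_t).$$

### 2.2 Learners and Controllers

An *$M$-state controller* starts with a possibly random memory state in $[M]$. At state $s$ with memory $m$, it draws an action and a new memory state from a distribution determined by $(s,m)$. This rule may depend arbitrarily on $\Pi$, $\hat V$ and the training data. The controller has no other input and no simulator. Stationary randomized policies are the case $M=1$, and policies of period $M$ are $M$-state controllers.

A *sample* is one transition or one draw of an initial state. Our upper bounds only run episodes from the initial distribution. Our lower bounds allow a *generative model*, which returns the cost and a next state for any chosen $(s,a)$. We average the loss over training, so the lower bounds also cover a mixture of controllers drawn once at the start of deployment.

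## 3 Effect of Memory on the Planning Horizon

We begin with the lower bound.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $\eta\in(0,1/4]$, let $A$ be a power of two, let $k,M\ge1$ be integers, and put $\Lambda=(\eta^{-1}\ln 3M)^C$. Suppose that $A^k\ge\Lambda$, $H\ge\Lambda kM$, and*
$$1\le n\le\frac1{\Lambda H}\exp\left(\frac{H}{\Lambda kM}\,\ln\Big(1+\frac{A^k}{\Lambda M}\Big)\right).\tag{1}$$
*Then there is a class $\Pi$ with $\ln|\Pi|\le CH\ln A\,\ln(1/\eta)$ such that every learner that uses $n$ generative samples and returns an $M$-state controller has, on some valid instance, expected loss at least*
$$(1-\eta)\,2\epsilon H\quad\text{if }k=1,\qquad\qquad(1-\eta)\,\frac{\epsilon H}{k}\quad\text{if }k\ge2.$$

Appendix A contains the proof. In the hard instance, a state reveals only which action each policy in $\Pi$ recommends. The environment tests whether the agent's behavior in consecutive rounds is consistent. Following one policy passes these tests, and an $M$-state controller can pass them only by relying on about $M$ policies. The environment gradually identifies those policies and makes their recommendations useless. The optimal policy is exempt, but the learner cannot tell which one it is. A controller with a clock escapes by continually moving to policies it has not used before.

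The familiar combination lock gives a second obstruction, which no amount of memory removes.

**Proposition 3.2.** *Let $k\le H$ and $n+1\le A^k/2$. There is a class of size $A^k$ such that, for any $M$, every learner using $n$ generative samples has expected loss at least $\epsilon H/(ek)$ on some valid instance.*

*Proof.* The states are action words of length less than $k$, starting from the empty word. An action appends a letter. Completing a word of length $k$ returns to the empty word and costs $2\epsilon$, unless the word is a uniformly chosen secret. The class of policies that spell a fixed word and the oracle $\hat V\equiv\epsilon$ form a valid instance.

Couple this MDP with the one that penalizes every word. A given word completed in deployment escapes the penalty with probability at most $(n+1)/A^k$. The expected loss is therefore at least $\epsilon\gamma^{k-1}/(1-\gamma^k)\ge\epsilon H/(ek)$. ∎

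### 3.1 Outperforming One-Step Imitation

**Theorem 3.3.** *Let $k,M\ge1$ be integers, $\Delta\in(0,1]$, and $T=\lceil H\ln(8H/\Delta)\rceil$. In each row below, there is a learner that returns an $M$-state controller with the stated expected loss on every valid instance. It uses $D\cdot\mathrm{poly}(A,M,H,1/\Delta,\ln|\Pi|)$ samples.*

| | Memory | Expected loss at most | $D$ |
|---|---|---|---|
| (a) | $M=1$ | $2\epsilon H+\Delta$ | $e$ |
| (b) | $M\ge T$ | $2\epsilon(1+H/k)+\Delta$ | $A^k$ |
| (c) | any $M$ | $2\epsilon(1+H/k)+\Delta$ | $A^{O((k+H/M)\ln^2(H/\Delta))}$ |
| (d) | $M\ge2k$ | $4\epsilon(1+H/k)+\Delta$ | $\exp\big(A^{O(k)}\,T/M^2\big)$ |

Row (a) is essentially the guarantee of AggreVaTe, and row (b) is what forward training gives when run in blocks. We include them as baselines, since one algorithm proves all four rows. It is described in Section 4 and analyzed in Appendix B.

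**Corollary 3.4 (stationary policies).** *Fix $\epsilon,\eta\in(0,1/4]$, and fix a power of two $A$ that is large enough in terms of $\eta$. Learning a stationary policy with expected loss $(2+\eta)\epsilon H$ takes $\mathrm{poly}(H,\ln|\Pi|)$ samples. Expected loss $(2-\eta)\epsilon H$ requires $e^{\Omega(H)}$ samples for some class with $\ln|\Pi|=O(H)$. With two actions, the same lower bound holds for loss $c\,\epsilon H$, where $c>0$ is universal.*

*Proof.* Use row (a), and Theorem 3.1 with $M=k=1$ and $\eta/4$ in place of $\eta$. For two actions, take $M=1$ and a large constant $k$. ∎

For fixed $A$, a loss equal to any fixed fraction of $H$ can be reached without an oracle from $e^{O(H)}\ln|\Pi|$ samples, using uniformly random trajectories (Kearns, Mansour & Ng, 1999). Below the imitation threshold, the oracle thus saves a stationary learner at most a constant factor in the exponent.

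**Corollary 3.5 (the trade-off).** *Fix $\epsilon\in(0,1/4]$ and $A=2$, and let $1\le M\le H$. Let $n^*$ be the least number of samples that suffices to learn an $M$-state controller with expected loss at most $\epsilon H/k$, for every class with $\ln|\Pi|\le H^2$ and every valid instance. In either access model, as $H\to\infty$,*
$$\ln n^*=\begin{cases}\big(1+H/M^2\big)\,H^{o(1)}&\text{if }k/\ln\ln H\to\infty\text{ and }k/\ln H\to0,\\[3pt]\big(k+H/M\big)\,H^{o(1)}&\text{if }k/\ln H\to\infty\text{ and }k\le H/10.\end{cases}$$

*Proof.* Passing to subsequences, assume $M=H^{\mu+o(1)}$. For the upper bounds, apply Theorem 3.3 with $8k$ in place of $k$ and $\Delta=\epsilon$. Use row (d) in the first case when $\mu>0$, and row (c) otherwise.

Proposition 3.2 with $\lfloor k/4\rfloor$ gives $\ln n^*=\Omega(k)$. This settles the first case for $\mu\ge1/2$ and the second for $\mu=1$. Otherwise apply Theorem 3.1 with $\eta=1/4$, replacing $k$ by $\lfloor k/2\rfloor$ in the first case and by $\lceil3\log_2H\rceil$ in the second. Its hypotheses hold because $\Lambda$ is polylogarithmic in $H$, and its loss exceeds $\epsilon H/k$. The exponent in (1) is at least $H^{1-2\mu-o(1)}$ and $H^{1-\mu-o(1)}$, respectively. ∎

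In particular, giving a $k$-step method a counter modulo $k$ is not enough. With $M=k$, the sample complexity is at least $\exp(H^{1/2-o(1)})$ throughout both regimes.

## 4 Algorithm

The algorithm returns a controller built from a *committee* $(\pi_1,\dots,\pi_K)\in\Pi^K$. A *scheme* specifies how the committee acts. At each time it selects a member $i_t$, using the states seen so far and its own randomness, and plays $a_t=\pi_{i_t}(s_t)$.

Put $z^j_t=\mathbf 1[i_t=j]$ for $0\le t<T$, and $z^j_{-1}=z^j_T=0$. The *charge* of member $j$ is
$$G_j=\sum_{t=0}^{T-1}\gamma^tz^j_t\,c'_t\;-\;\epsilon\sum_{t=0}^{T}\gamma^t\,|z^j_t-z^j_{t-1}|.\tag{2}$$
A member pays the shaped cost of its own steps, with an allowance of $\epsilon$ whenever it gains or loses control. The optimal policy has nonpositive expected charge whoever the other members are, so a positive expected charge disqualifies a policy.

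Let $\ell_j(\pi)$ be the value of $\mathbb EG_j$ when $\pi$ replaces member $j$. Put $\zeta=\Delta/(16K)$.

> **Algorithm 1: Committee Search**
>
> Set $\mathcal V=\Pi$. Repeat at most $I=\lceil4HK(1+\ln|\Pi|)/\Delta\rceil$ times, while $\mathcal V\neq\emptyset$:
>
> 1. Draw $\pi_1,\dots,\pi_K$ independently and uniformly from $\mathcal V$.
> 2. For each $j$, run fresh episodes that do not use $\pi_j$. Compute estimates $\hat\ell_j(\pi)$ for all $\pi\in\Pi$, to accuracy $2\zeta$.
> 3. Set $\mathcal B_j=\{\pi:\hat\ell_j(\pi)>2\zeta\}$.
> 4. If $\pi_j\notin\mathcal B_j$ for every $j$, return the committee. Otherwise remove $\bigcup_j\mathcal B_j$ from $\mathcal V$.
>
> If no committee was returned, return any policy in $\Pi$.

### 4.1 Four Schemes

The schemes correspond to the rows of Theorem 3.3.

**(a) Independent choice.** Take $K=AT$ and draw each $i_t$ uniformly. This is a stationary policy.

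**(b) Clock.** Take $K=\lceil T/k\rceil$ and $i_t=\min(K,\lfloor t/k\rfloor+1)$.

**(c) Rotation.** Take $K=\min(M,T)$ and $i_0=1$. After each step, advance the index cyclically with probability $1/k$.

**(d) Smoothed committee.** Take $K=\lfloor M/k\rfloor-1$, $\alpha=1/(2k)$ and $\tau=1/(4kA^k)$. At the current state, let $x_a$ be the fraction of members recommending $a$, and define
$$\psi_a=\min(1,x_a/\tau),\qquad\Sigma=\sum_a\psi_a^2\in[1,A],\qquad\nu(a)=\psi_a^2/\Sigma.$$
Divide time into blocks of $k$ steps. With probability $\alpha$ a block has no leader, and all its actions are drawn from $\nu$. Otherwise it has a uniformly random leader. At each step the leader's recommendation $a$ is played with probability $\psi_a^2$, and is otherwise *overruled* by a draw from $\nu$. An action drawn from $\nu$ is assigned to the first member recommending it. Storing the leader and the position in the block takes $k(K+1)\le M$ states.

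### 4.2 Interpretation through Adaptive Data Analysis

The cost of step 2 depends on how much one member affects the distribution of trajectories. Under rotation, a member controls about $H/M$ actions, and the cost is exponential in that number. In the smoothed committee, replacing a member changes the distribution of a block by only about $1/M$ in Hellinger distance, for fixed $A$ and $k$. Such changes accumulate in squares, giving $H/M^2$. The saving disappears once a block has enough possible action words to single out its leader. This accounts for the change of regime at $k\asymp\ln H$.

## 5 Conclusion

With policy realizability and a uniformly accurate oracle, the memory of the returned policy determines how far the oracle shortens the horizon. Without memory, one-step imitation gives the best worst-case guarantee available from polynomially many samples. A clock gives the interpolation between IL and RL that truncated horizon search was designed for.

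The results are statistical and asymptotic. Algorithm 1 enumerates $\Pi$, and the hard instances have very large state spaces in which time is not observable. The lower bound does not address learners with additional structural knowledge or policies that plan with a simulator during deployment. Corollary 3.5 also leaves two ranges open: the transition $k\asymp\ln H$, and $k=O(\ln\ln H)$. In particular, for fixed $A$ and $k$ we show that $O(\sqrt H)$ memory states suffice for polynomial sample complexity, but not that this many are necessary.

## Appendix A: Proof of Theorem 3.1

Let $q$ be the least power of two with $q\ge10/\eta$, so $q\ge64$. Put $p=\lceil\ln(Mq)\rceil\ge5$ and $\lambda=pq$. Choose $C$ large enough that $\Lambda\ge\lambda^{45}$. Identify action words of length $k$ with $[Q]$, where $Q=A^k\ge\lambda^{45}$. Note that $q$ divides $Q$. Set
$$L=\Big\lfloor\frac{H}{\lambda^{22}kM}\Big\rfloor,\quad R=\Big\lceil\frac Hk\ln q\Big\rceil,\quad R_1=R+L+1,\quad N=Q^{8R_1},\quad\kappa=\frac{2\epsilon\gamma^{(L+1)k}}{\min(k,2)}.$$
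Then $L\ge1$, $R_1\le(H/k)(\ln q+3)\le qH/k$, and $\gamma^{(L+1)k}\ge1-1/q$. The class will have $N$ policies, which meets the stated size bound.

A *labeling* is a map $[Q]\to[q]$ whose fibres all have the same size. Define
$$\xi(x,b)=\frac{Q\,\mathbf 1[x=b]-1}{Q-1}.$$
For fixed $b$ and uniform $x$, this variable has mean zero, variance $1/(Q-1)$, and absolute value at most one. For a uniformly random labeling $\phi$ and any $x,b$,
$$\Pr[\phi(x)=\phi(b)]=\tfrac1q+\big(1-\tfrac1q\big)\xi(x,b).\tag{3}$$

### A.1 A reference game

There are $N$ *voters*. The game has rounds $t=0,\dots,R+L$, each of $k$ steps. At the start of round $t$, each voter $j$ receives a word $x_t(j)\in[Q]$. At step $i$ of the round, the agent sees only the vector of the voters' $i$th letters, and chooses an action. Its actions in the round form a word $b_t$.

Each voter has a score $S_j$, initially zero. There is also a *blacklist* $B_t$, with $B_1=\emptyset$. The vector $x_0$ is uniform on $[Q]^N$. Each later round is independently a *probe* with probability $1/q$, and otherwise a *test*.

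- **Probe.** Form $B_{t+1}$ by adding to $B_t$ all voters whose score before this round is at least $L$. Draw $x_t$ uniformly. At the end of the round, for each $j\notin B_t$, add $\xi(x_{t-1}(j),b_{t-1})\,\xi(x_t(j),b_t)$ to $S_j$.
- **Test.** Set $B_{t+1}=B_t$ and draw fresh independent uniform labelings $\chi,\phi$. Independently for each voter, draw $x_t(j)$ uniformly from $\phi^{-1}(\chi(x_{t-1}(j)))$ if $j\notin B_t$, and uniformly from $[Q]$ if $j\in B_t$. The agent *passes* if $\phi(b_t)=\chi(b_{t-1})$. If it fails and $t\le R$, it pays $\kappa$ at the last step of the round.

We use three properties.

1. Copying a voter $j\notin B_t$ in rounds $t-1$ and $t$ passes a test in round $t$.
2. Scores never exceed $L+2$. A score changes at most once after first reaching $L$.
3. Given $B_t$, the vector $x_{t-1}$ is uniform.

The third property follows by induction. A probe draws $x_t$ independently of $B_{t+1}$. A test preserves the blacklist and, for any fixed blacklist and labelings, maps the uniform distribution to itself.

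### A.2 Passing a test requires a few influential voters

Consider a randomized rule $f:[Q]^N\to[Q]$. Define $\theta_j(f)=\mathbb E\,\xi(y_j,f(y))$ for uniform $y$. For $v\in[q]$, $u\in[q]^N$ and $B\subseteq[N]$, let
$$h^B_f(v,u)=\Pr[\phi(f(y))=v].$$
Here $\phi$ is a uniform labeling, and the $y_j$ are drawn independently, uniformly from $\phi^{-1}(u_j)$ for $j\notin B$ and uniformly from $[Q]$ for $j\in B$.

**Lemma A.1.** *For any rules $f_1,\dots,f_M$ there is a set $\mathcal C$ of at most $M\lambda^{19}$ voters such that, for every $B$ and for uniform $u$,*
$$\mathbb E_u\max_{m,v}\Big|h^B_{f_m}(v,u)-\frac1q-\sum_{j\in\mathcal C\setminus B}\theta_j(f_m)\Big(\mathbf 1[u_j=v]-\frac1q\Big)\Big|\le\frac1q.$$

*Proof.* All norms use uniform probability measures. We use the orthogonal (Efron–Stein) decomposition of a function on a product space. The component indexed by a set of $d$ coordinates depends only on those coordinates, has mean zero in each, and is said to have degree $d$. Hypercontractivity (O'Donnell, 2014, Theorem 10.21) gives, for functions on $[q]^{N+1}$,
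$$\|g\|_p\le(pq)^{d/2}\|g\|_2\quad\text{whenever }g\text{ has degree at most }d.\tag{4}$$

Fix a rule $f$ and put $g(v,u)=q\,h_f^{\emptyset}(v,u)-1$. Averaging $g$ over $v$ gives zero. Averaging over $u$ also gives zero, since this makes $y$ independent of $\phi$. So $g$ has no part of degree zero or one, and every nonzero component involves $v$. By (3) and symmetry among labels, its degree-two part is
$$g^{=2}(v,u)=\sum_j\theta_j(f)\,\big(q\mathbf 1[u_j=v]-1\big).\tag{5}$$

*Step 1: higher degrees.* Put $F(b,y)=Q\Pr[f(y)=b]-1$, so that $\|F\|_2^2\le Q$. Let $P_\phi:L^2([Q])\to L^2([q])$ average over the fibres of $\phi$. Then
$$g=\mathbb E_\phi\,P_\phi^{\otimes(N+1)}F.$$
The operator $P_\phi$ preserves constants and means, so this map acts separately on each component.

For independent labelings $\phi,\phi'$, let $\rho\le1$ be the norm of $P_\phi P_{\phi'}^*$ on mean-zero functions. On a component of degree $d$, the squared norm of the map is
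$$\big\|\mathbb E\,(P_\phi P_{\phi'}^*)^{\otimes d}\big\|\le\mathbb E\rho^d.$$

The $(v,v')$ entry of $P_\phi P^*_{\phi'}$ is the fraction of $\phi^{-1}(v)$ that lies in $\phi'^{-1}(v')$. Also, $\rho$ is at most $q$ times the largest deviation of an entry from $1/q$. Hoeffding's inequality for sampling without replacement gives
$$\Pr[\rho>Q^{-2/5}]\le2q^2\exp(-2Q^{1/5}/q^3)\le Q^{-2p/5}.$$
For the last step, $Q^{1/10}\ge5pq^3$ and $\ln Q\le10Q^{1/10}$ imply $2Q^{1/5}/q^3\ge p\ln Q$.

Hence $\mathbb E\rho^d\le2Q^{-2\min(d,p)/5}$. For $d\ge3$ we have $Q^{1-2d/5}\le Q^{-d/15}\le\lambda^{-3d}$. Together with (4), this yields
$$\|g^{=d}\|_p\le\sqrt2\,\lambda^{-d}\quad(3\le d\le p),\qquad\|g^{>p}\|_2\le\sqrt2\,\lambda^{-3p/2}.\tag{6}$$

*Step 2: small coefficients.* For a set $\mathcal J$ of voters, let
$$w=\sum_{j\in\mathcal J}\theta_j^2,\qquad X_b(y)=\sum_{j\in\mathcal J}\theta_j\,\xi(y_j,b).$$
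Then $w=\mathbb EX_{f(y)}(y)$, so $w^s\le\sum_b\mathbb EX_b^s$ for even $s$. Taking $s=2$ gives $w^2\le Qw/(Q-1)$, and hence $w\le2$.

If $|\theta_j|\le\lambda^{-9}$ throughout $\mathcal J$, taking $s=4$ gives
$$w^4\le Q\Big(\frac{3w^2}{(Q-1)^2}+\frac{\lambda^{-18}w}{Q-1}\Big)\le\frac{48}Q+4\lambda^{-18}\le\lambda^{-16}.$$
The terms of (5) indexed by such a set are orthogonal, and their sum has squared $2$-norm $(q-1)w$. By (4), its $p$-norm is at most $\sqrt q/\lambda\le1/40$.

*Step 3: the maximum.* Let $\mathcal C$ consist of the voters with $|\theta_j(f_m)|>\lambda^{-9}$ for some $m$. Step 2 gives $|\mathcal C|\le2M\lambda^{18}\le M\lambda^{19}$.

The function $qh^B_{f}-1$ is the average of $g$ over the coordinates in $B$. This averaging deletes the terms of (5) with $j\in B$ and does not increase any norm. Thus $q$ times the expression inside the absolute value in the lemma is a sum $Y_m+Y'_m$, where
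$$\|Y_m\|_p\le\tfrac1{40}+\sqrt2\sum_{d\ge3}\lambda^{-d}\le\tfrac1{20},\qquad\|Y'_m\|_2\le\sqrt2\,\lambda^{-3p/2}.$$
Bounding each maximum by a sum of powers, and using $Mq\le e^p$, we get
$$\mathbb E_u\max_{m,v}|Y_m+Y_m'|\le(Mq)^{1/p}\max_m\|Y_m\|_p+(Mq)^{1/2}\max_m\|Y'_m\|_2\le1.\qquad∎$$

### A.3 Every controller fails most tests

**Lemma A.2.** *In the reference game, every $M$-state controller has expected discounted cost at least $(1-6/q)\,\kappa H/k$. The realized discounted cost never exceeds $\kappa H/k$.*

*Proof.* Starting a round with memory $m$ defines a randomized rule $f_m$ from the voters' words to the agent's word. Take $\mathcal C$ from Lemma A.1. Let $m_t$ be the memory at the start of round $t$, and put
$$d_t=\mathbb E\sum_{j\in\mathcal C\setminus B_t}\xi(x_{t-1}(j),b_{t-1})\,\theta_j(f_{m_t}).$$
The type of round $t$ is independent of everything in this expression.

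Suppose round $t$ is a test. Given the past and $\chi$, the agent passes with probability $h^{B_t}_{f_{m_t}}(v,u)$, where $v=\chi(b_{t-1})$ and $u_j=\chi(x_{t-1}(j))$. By property 3, $u$ is uniform given $B_t$. The maximum in Lemma A.1 allows $m_t$ and $v$ to depend on $u$. Apply that lemma and then average over $\chi$ using (3). The probability $P_t$ of passing, given a test, satisfies
$$P_t\le2/q+(1-1/q)\,d_t.$$

If round $t$ is a probe, the expected increase of $\sum_{j\in\mathcal C}S_j$ is exactly $d_t$. Property 2 therefore gives, for every $t$,
$$\sum_{s=1}^td_s\le q\,|\mathcal C|\,(L+2)\le\frac{H}{qk}.$$

The penalty in round $t$ has discount weight $\omega_t=\gamma^{(t+1)k-1}$. These weights decrease and are at most one, so summation by parts gives $\sum_{t=1}^R\omega_td_t\le H/(qk)$. Moreover,
$$\Big(1-\frac2q\Big)\frac Hk\le\sum_{t=1}^R\omega_t=\gamma^{2k-1}\frac{1-\gamma^{kR}}{1-\gamma^k}\le\frac Hk.$$
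This proves the second claim. The expected cost is
$$\kappa\Big(1-\frac1q\Big)\sum_{t=1}^R\omega_t(1-P_t)\ge\kappa\Big(1-\frac1q\Big)\Big[\Big(1-\frac2q\Big)^2-\frac1q\Big]\frac Hk\ge\Big(1-\frac6q\Big)\frac{\kappa H}k.\qquad∎$$

### A.4 Few voters are exposed

Call voter $j$ *exposed* in a history if its score has reached $L$, or if $b_t=x_t(j)$ held in $L$ consecutive rounds.

Consider a learner that makes $n$ queries to the reference game and then plays one complete game. Each query starts a new history or extends any previously generated history by one action.

**Lemma A.3.** *Under (1), with probability at least $1-1/q$, at most $N/q$ voters in total are exposed in the generated histories.*

*Proof.* Put $\mathcal E=\frac L2\ln\big(1+L(Q-1)/R_1\big)$. Our parameters give
$$\frac{H}{\lambda^{23}kM}\ln\Big(1+\frac{Q}{\lambda^{23}M}\Big)\le\mathcal E\le\frac L2\ln Q.$$

First fix, deterministically, the round types, the labelings and the agent's words. A voter's score and blacklist status then depend only on its own words. The rules of the game thus define a distribution $\mathsf P$ on the word sequence of a single voter.

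Under $\mathsf P$, the score is a martingale with increments at most one and total conditional variance at most $\sigma^2=R_1/(Q-1)$. Freedman's inequality (1975) bounds the probability that such a martingale ever reaches $L$ by
$$e^L\Big(\frac{\sigma^2}{L+\sigma^2}\Big)^{L+\sigma^2}\le\exp\Big(-\frac L2\ln\big(1+L/\sigma^2\big)\Big)=e^{-\mathcal E}.$$
Each word equals the agent's word with conditional probability at most $q/Q\le Q^{-1/2}$. So $L$ consecutive agreements have probability at most $R_1Q^{-L/2}$. Hence $\mathsf P(\text{exposed})\le(R_1+1)e^{-\mathcal E}$.

We now pass to adaptively chosen words. Call a draw of $x_t$ *typical* if, for every sequence in $[Q]^{t+1}$, the fraction of voters having that sequence exceeds its conditional expectation by at most $Q^{-3R_1}$. We condition here on the past and on the current type and labelings.

By Hoeffding's inequality, a draw is atypical with probability at most $Q^{R_1}\exp(-2Q^{2R_1})$. There are at most $n+R_1\le Q^{R_1}$ draws, so all are typical with probability at least $1-1/q$.

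On that event, fix any generated history and its associated $\mathsf P$. By induction on the rounds, the fraction of voters with a given word sequence is at most its $\mathsf P$-probability plus $R_1Q^{-3R_1}$. Summing over sequences, the exposed fraction is at most
$$(R_1+1)e^{-\mathcal E}+R_1Q^{-2R_1}\le(R_1+2)e^{-\mathcal E}.$$
There are at most $n+1$ maximal histories, and (1) implies $(n+1)(R_1+2)e^{-\mathcal E}\le1/q$. ∎

### A.5 From the game to valid instances

**Making one voter optimal at every state.** Choose a secret voter $j^*$. Maintain a *credit* $r$, initially zero. After a step with cost $c$, the credit becomes $r'=(r+c)/\gamma$ if the agent copied $j^*$ at that step, and $r'=0$ otherwise.

If $j^*$ becomes exposed at the end of a round, the game is interrupted. There is then one further step, with cost $-r$, followed by an absorbing state of cost zero and credit zero. If the last round ends without exposure, the process goes directly to the absorbing state. In that case the credit is already zero, since positive credit would require copying $j^*$ throughout the last $L$ rounds.

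Take histories, including all random draws made so far, as *latent states*. We claim that $V^*=-r$ and that copying $j^*$ is optimal everywhere. Copying gives $c-\gamma r'=-r$. Any other action gives $c-\gamma r'=c\ge-r$. The final payment and the absorbing state satisfy the same equation. Thus $-r$ solves the Bellman optimality equation, which proves the claim.

An unbroken run of copying $j^*$ lasts at most $(L+1)k$ steps before the game is interrupted. Voter $j^*$ is never blacklisted before the interruption. By property 1, the run incurs at most two penalties, and at most one if $k=1$. Therefore
$$0\le r\le\min(k,2)\,\kappa\,\gamma^{-(L+1)k}=2\epsilon,$$
and the constant oracle $\hat V\equiv-\epsilon$ is $\epsilon$-accurate.

The optimal cost from the start is zero. Every trajectory from the start has nonnegative discounted cost, because the final payment only refunds earlier penalties. Adding $2\epsilon$ to every cost and $2\epsilon H$ to the oracle puts costs in $[0,1]$ without changing any loss. We keep the unshifted costs below.

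**Hiding the latent state.** Let $\mathcal S=\mathcal A^N\times[Z^2]$, and let $\Pi$ consist of the policies $\pi_j(o,z)=o_j$. Each latent state has a visible vector $o$ of current letters. Use a fixed vector for the payment and absorbing states.

Assign to the latent states disjoint, uniformly random sets of $Z$ *tags* from $[Z^2]$. Entering a latent state produces its visible vector and a uniform tag from its set. All other pairs $(o,z)$ are absorbing with cost zero. Each choice of $j^*$ and of the assignment gives a valid instance, with the same $\Pi$ and $\hat V$.

Choose $j^*$ uniformly. Consider training followed by $kR_1+1$ steps of deployment, after which all costs vanish. Neither the length of this interaction nor the number of latent states depends on $Z$. As $Z\to\infty$, the probability that a produced tag repeats tends to zero. So does the probability that the learner queries an assigned state that has not been produced. By symmetry, each new tag is otherwise uniform among the tags not yet produced or queried, up to a vanishing error, whatever the latent history.

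For large $Z$, the interaction is therefore within total variation distance $1/q$ of an ideal one. In the ideal interaction, tags are independent uniform noise, and a query either starts or extends a generated history or receives a fixed answer. The returned controller can use tags only as randomness, so it acts as an $M$-state controller in the game.

**Conclusion of the proof.** Couple the ideal interaction with the same learner in the reference game. They agree unless $j^*$ is exposed. The reference game is independent of $j^*$, so Lemma A.3 bounds this probability by $2/q$.

Thus the real and reference deployment costs agree except with probability $3/q$. The real cost is nonnegative, and the reference cost is at most $\kappa H/k$. Apply Lemma A.2 conditionally on training. The expected loss, averaged over instances, is at least
$$\Big(1-\frac9q\Big)\frac{\kappa H}{k}\ge\Big(1-\frac{10}q\Big)\frac{2\epsilon H}{k\min(k,2)}\ge(1-\eta)\frac{2\epsilon H}{k\min(k,2)}.$$
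Some instance has expected loss at least this average. ∎

## Appendix B: Proof of Theorem 3.3

Since $|c'_t|\le H$, we have $|G_j|\le2H^2$. We measure a scheme by two numbers.

- It has *switching cost* $W$ if $1+\mathbb E\sum_{t\ge1}\gamma^t\mathbf 1[i_t\ne i_{t-1}]\le W$ for every committee and MDP.
- It has *evaluation cost* $D$ if, for each $j$, one episode of $T$ steps that does not use $\pi_j$ yields numbers $Y_\pi$ satisfying $|\mathbb EY_\pi-\ell_j(\pi)|\le\zeta$ and $\mathbb EY_\pi^2\le4H^4D$ for all $\pi\in\Pi$.

### B.1 Committee Search

**Lemma B.1.** *Algorithm 1 has expected loss at most $2\epsilon W+\Delta$ and uses $D\cdot\mathrm{poly}(K,H,1/\Delta,\ln|\Pi|)$ samples.*

*Proof.* We first show that $\ell_j(\pi^*)\le0$. Put $\delta=V^*-\hat V$. When $a_t=\pi^*(s_t)$, the Bellman equation shows that $c'_t$ and $\delta(s_t)-\gamma\delta(s_{t+1})$ have the same conditional expectation. If member $j$ is $\pi^*$, summation by parts gives
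$$\mathbb E\sum_{t<T}\gamma^tz^j_tc'_t=\mathbb E\sum_{t\le T}\gamma^t(z^j_t-z^j_{t-1})\,\delta(s_t).$$
Since $|\delta|\le\epsilon$, the claim follows from (2).

Next, summing (2) over the members gives
$$\sum_jG_j=\sum_{t<T}\gamma^tc(s_t,a_t)+\gamma^T\hat V(s_T)-\hat V(s_0)-\epsilon\Big(1+\gamma^T+2\sum_{t=1}^{T-1}\gamma^t\mathbf 1[i_t\ne i_{t-1}]\Big).$$
Using $\hat V\ge0$, $\hat V(s_0)\le V^*(s_0)+\epsilon$ and $\gamma^TH\le\Delta/8$, the loss of any committee is at most
$$\sum_j\ell_j(\pi_j)+2\epsilon W+\Delta/4.\tag{7}$$

In step 2, use median-of-means estimates from $O\big(H^4D\zeta^{-2}\ln(IK|\Pi|H/\Delta)\big)$ episodes for each $j$. With probability at least $1-\Delta/(4H)$, all estimates in all iterations are accurate to $2\zeta$. On this event $\pi^*$ is never removed, and a returned committee satisfies $\sum_j\ell_j(\pi_j)\le4K\zeta=\Delta/4$.

It remains to bound the probability of running out of iterations. Let $X_i$ be the fraction of $\mathcal V$ that lies in $\bigcup_j\mathcal B_j$ in iteration $i$, with $X_i=0$ if that iteration is not run. Given the past, $\pi_j$ is uniform on $\mathcal V$ and independent of $\mathcal B_j$. So the probability that iteration $i$ is run without returning is at most $K\,\mathbb EX_i$.

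Every iteration before the last multiplies $|\mathcal V|$ by $1-X_i$ and leaves it nonempty. Hence $\sum_iX_i\le1+\ln|\Pi|$. By Markov's inequality, all $I$ iterations fail with probability at most $K(1+\ln|\Pi|)/I\le\Delta/(4H)$.

The loss never exceeds $H$, so the two failure events contribute at most $\Delta/2$. Combining this with (7) proves the lemma. ∎

### B.2 Schemes (a), (b) and (c)

These schemes have switching costs $H$, $1+H/k$ and $1+H/k$, respectively. Their index sequences are independent of the states.

To evaluate position $j$, draw the index sequence. Play a uniform action whenever $i_t=j$, and follow member $i_t$ otherwise. Set
$$Y_\pi=G_j\prod_{t<T:\,i_t=j}A\,\mathbf 1[a_t=\pi(s_t)].$$
Given the index sequence, this is unbiased for the conditional expected charge of $\pi$. Its conditional second moment is at most $4H^4A^{n_j}$, where $n_j=|\{t<T:i_t=j\}|$.

For (a), $\mathbb EA^{n_j}=(1+(A-1)/K)^T\le e$. For (b), $n_j\le k$.

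For (c), put $\beta=\zeta/(4H^2)$ and $s=\ln(T/\beta)=O(\ln(H/\Delta))$. With probability at least $1-\beta$, every interval between advances that begins before time $T$ has length at most $ks+1$. By a Chernoff bound, with probability at least $1-\beta$ there are at most $2T/k+s$ advances before time $T$. When both events hold,
$$n_j\le(ks+1)\Big(1+\frac{2T/k+s}{K}\Big)=O\big((k+H/M)\ln^2(H/\Delta)\big).$$
Replace $Y_\pi$ by zero when $n_j$ exceeds this bound. The resulting bias is at most $2\beta\cdot2H^2=\zeta$. Lemma B.1 now gives rows (a), (b) and (c).

### B.3 Scheme (d)

**Switching cost.** Condition on the first state of a block and on the block having a leader. Suppose the leader is first overruled at step $i$. Its recommendation at that step must have $x_a<\tau$. At any state, at most a fraction $A\tau$ of the members make such a recommendation.

Fix the preceding $i-1$ actions. Playing them in open loop gives a state distribution that does not depend on the leader. So the probability that these actions are played and the first overruling occurs at step $i$ is at most $A\tau$. Summing over action words and over $i\le k$, an overruling occurs with probability at most $2A^k\tau=1/(2k)$.

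Including leaderless blocks, a block contains internal switches with probability at most $1/k$, and it contains fewer than $k$ of them. Each block also contributes at most one at its start. Hence
$$W\le\frac{2}{1-\gamma^k}\le2\Big(1+\frac Hk\Big).$$

**Stability.** Fix a path $\omega=(s_1,a_1,\dots,s_k,a_k,s_{k+1})$ through a block. Given $s_1$, its probability is $P(\omega)p(\omega)$. Here $P$ is the product of the transition probabilities, and $p$ is the controller's contribution.

A leader $l$ plays $a$ at $s$ with probability $\nu(a\mid s)R_l(s,a)$, where
$$R_l(s,a)=\Sigma\,\mathbf 1[a=\pi_l(s)]+1-\psi^2_{\pi_l(s)}\in[0,A+1].$$
Therefore
$$\sqrt{p(\omega)}=\sqrt U\,\prod_{i=1}^k\frac{\psi_{a_i}(s_i)}{\sqrt{\Sigma(s_i)}},\qquad U=\alpha+\frac{1-\alpha}K\sum_{l=1}^K\prod_{i=1}^kR_l(s_i,a_i)\in[\alpha,(A+1)^k].$$

Replace member $j$ by any other policy. Each $\psi_a$ changes by at most $1/(\tau K)$. Since $\Sigma\ge1$, each factor $\psi_a/\sqrt\Sigma\in[0,1]$ changes by at most $A^{O(k)}/K$, as does each $R_l$ with $l\ne j$. The term $l=j$ changes $U$ by at most $(A+1)^k/K$. So $U$ changes by at most $A^{O(k)}/K$. Because $U\ge\alpha=1/(2k)$, the same holds for $\sqrt U$.

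Let $p_\pi$ denote the contribution with $\pi$ in position $j$, and let $p_0$ denote it with a fixed policy of $\Pi$ there. We have shown that, for every $\pi$ and $\omega$,
$$|\sqrt{p_\pi}-\sqrt{p_0}|\le A^{O(k)}/K.\tag{8}$$

**Evaluation cost.** In each block, play uniform actions with probability $1/(2K^2)$, and otherwise run the committee with the fixed policy in position $j$. This does not use $\pi_j$. Its contribution $b(\omega)$ satisfies $|b-p_0|\le1/K^2$ and $b\ge A^{-k}/(2K^2)$.

By (8), $|\sqrt{p_\pi}-\sqrt b|\le\Gamma/K$ for some $\Gamma=A^{O(k)}$. Consequently,
$$\frac{(p_\pi-b)^2}{b}=(\sqrt{p_\pi}-\sqrt b)^2\Big(1+\sqrt{p_\pi/b}\Big)^2\le\frac{\Gamma^2}{K^2}\Big(2+\frac{\Gamma}{K\sqrt b}\Big)^2\le\frac{A^{O(k)}}{K^2}.$$
For a fixed first state, $\sum_\omega P(\omega)=A^k$, while $Pp_\pi$ and $Pb$ are probability distributions. The conditional second moment of the block's likelihood ratio is thus
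$$\sum_\omega P\,\frac{p_\pi^2}b=1+\sum_\omega P\,\frac{(p_\pi-b)^2}{b}\le1+\frac{A^{O(k)}}{K^2}.$$

Leaders are redrawn independently, so likelihood ratios multiply across blocks. The ratio for $T$ steps therefore has second moment at most $\exp(A^{O(k)}T/K^2)$. Cutting the last block short can only lower this moment.

Let $Y_\pi$ be this ratio times the conditional expectation of $G_j$ given the observed states and actions, computed with $\pi$ in position $j$. The transition probabilities cancel from both factors, so the learner can compute $Y_\pi$. It is unbiased for $\ell_j(\pi)$.

Finally, $K\ge M/(3k)$, so the evaluation cost is $\exp(A^{O(k)}T/M^2)$. Lemma B.1 gives row (d). ∎
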